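# The exact cost of extending the objective functions of the hybrid steepest descent method beyond the constraint set

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much smoothness and convexity is lost when an objective function is extended, together with its gradient, from a constraint set to the whole space. Let $H$ be a real Hilbert space of dimension at least two, and let $K\ne H$ be a closed convex subset with more than one point. Say that $f$ has curvature in $[\eta,k]$, $\eta<k$, if $\nabla f-\eta I$ is $\frac1{k-\eta}$-inverse strongly monotone. We prove that all such functions on $K$ extend to $H$ with curvature in $[\eta',k']$ if and only if $\eta'<\eta$, $k'>k$ and
$$\log\frac{(k'-\eta)(k-\eta')}{(k'-k)(\eta-\eta')}\le 4\,\frac{k'-\eta'}{k-\eta}.$$
A single function on $K$ rules out all other pairs. For gradient operators, this gives the exact range of step-sizes for which the contraction estimate of Osilike, Ofoedu and Attah can be secured on $H$ by extending the objective. It also shows that, in the worst case, a large condition number $\kappa$ grows to $(\frac14+o(1))\kappa\log\kappa$, and that the best constant for extending functions with Lipschitz gradient from $K$ is $1.19967\ldots$, the positive root of $c\tanh c=1$.

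**MSC:** 47H05; 47J25; 26B25; 54C20; 90C25

**Keywords:** hybrid steepest descent method; step-size; inverse strongly monotone gradient; convex extension; condition number; best constant

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $K\subseteq H$ is a nonempty closed convex set, and $P_K$ is the metric projection onto $K$. A mapping $A:K\to H$ is called *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in K$. It is called *$\gamma$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\gamma\|Ax-Ay\|^2$ for all $x,y\in K$.

In 2001, Yamada [2] proposed the hybrid steepest descent method $x_{n+1}=(I-\alpha_n\mu A)Tx_n$, where $T$ is nonexpansive and $A$ is $\eta$-strongly monotone and $k$-Lipschitz. For $A=\nabla g$, the method minimizes $g$ over the fixed points of $T$.

In 2014, Osilike, Ofoedu and Attah [1] studied the scheme
$$x_{n+1}=(I-\alpha_n\mu A)(I-\varepsilon B)T_nT_{r_n}F_{r_n}x_n.\tag{1.1}$$
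Here $F_r$ and $T_r$ are the resolvents of a bifunction and of a pseudocontraction, and $B$ is inverse strongly monotone. The map $T_n$ is defined by
$$P_K(I-\lambda_n\nabla f)=s_nI+(1-s_n)T_n,\qquad s_n=\tfrac14(2-\lambda_nL),$$
where $f$ is convex and $\nabla f$ is $\frac1L$-inverse strongly monotone. The data $f$, $A$, $B$ are given on $K$ only. The convergence proof rests on the estimate [1, (3.6)]
$$\|(I-\alpha\mu A)x-(I-\alpha\mu A)y\|\le(1-\alpha\tau)\|x-y\|,\qquad\forall x,y\in H,\ \alpha\in(0,1),\tag{1.2}$$
with $\tau>0$. It is obtained there for $0<\mu<2\eta/k^2$ by treating $A$ as an operator on $H$ with the same constants.

Values outside $K$ are indeed needed. Take $f(x)=\frac12\|x-c\|^2$ with $c\notin K$, and $L=\lambda_n=1$. Then $T_nx=\frac43P_Kc-\frac13x$, which lies outside $K$ for every interior point $x$ of $K$. So if $A=\nabla g$ and (1.1) is to remain a steepest descent method, then $g$ must first be extended.

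When $\nabla g$ is $\eta$-strongly monotone and $k$-Lipschitz on all of $H$, it is well known that (1.2) holds, with a suitable $\tau$, for every $\mu\in(0,2/k)$. We ask how far the range of [1] can be enlarged when $g$ is given on $K$ only. We also ask whether $f$ may be taken to be the restriction of a smooth convex function on $H$.

For real numbers $\eta<k$ and a convex set $C\subseteq H$, let $\mathcal F_{\eta,k}(C)$ be the class of functions $f:C\to\mathbb R$, each given with a map $\nabla f:C\to H$, such that

- for each $x\in C$, $f(y)=f(x)+\langle\nabla f(x),y-x\rangle+o(\|y-x\|)$ as $y\to x$ in $C$;
- $\nabla f-\eta I$ is $\frac1{k-\eta}$-inverse strongly monotone on $C$.

The hypothesis on $f$ in [1] is that $f\in\mathcal F_{0,L}(K)$. If $K$ has interior points and $\eta>0$, then $g\in\mathcal F_{\eta,k}(K)$ means precisely that $A=\nabla g$ satisfies the hypothesis of [1] (see Remark 2.3).

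An *extension* of $f$ is a differentiable function with the same values and the same gradient on $K$. The condition on the gradient is automatic when $K$ has interior points. Consider the problem:
$$\text{find all }\eta'<k'\text{ such that every }f\in\mathcal F_{\eta,k}(K)\text{ has an extension in }\mathcal F_{\eta',k'}(H).\tag{1.3}$$

The Kirszbraun–Valentine theorem [3] extends the map $\nabla f$ without loss, but the extended map need not be a gradient. Wells [4] and Le Gruyer [5] found the condition under which given values and gradients come from a function on $H$ whose gradient has a prescribed Lipschitz constant. The convex counterpart is due to Taylor, Hendrickx and Glineur [6] for finite sets and to Azagra and Mudarra [7] in general (see also [8, 9]). These theorems test individual data, and leave open how large the constants can be for members of $\mathcal F_{\eta,k}(K)$.

In 2015, Le Gruyer and Phan [10] considered open convex sets in $\mathbb R^n$. They showed that extension may have to increase the Lipschitz constant of the gradient, and that a factor $2$ always suffices. Later, Drori proved the following theorem.

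**Theorem YD** [11] *There is a convex function with $1$-Lipschitz gradient on an open half-plane which has no convex extension to $\mathbb R^2$ with $1$-Lipschitz gradient.*

The computation in [11] forces the constant to grow by the factor $17545/16991\approx1.03$.

In this paper, motivated by [1], [10] and [11], we solve (1.3). Call $(\eta',k')$ *admissible* for $(\eta,k)$ if
$$\eta'<\eta,\qquad k'>k,\qquad\log\frac{(k'-\eta)(k-\eta')}{(k'-k)(\eta-\eta')}\le4\,\frac{k'-\eta'}{k-\eta}.\tag{1.4}$$
Suppose that $\dim H\ge2$ and that $K$ is neither a point nor $H$. We prove that the solutions of (1.3) are exactly the admissible pairs. Thus the answer is the same for a ball, a half-space and a segment, in every such dimension.

For these sets, the factor $2$ of [10] can be lowered to $1.19967\ldots$ and no further, while in the convex setting of Theorem YD no finite factor suffices. For $g\in\mathcal F_{\eta,k}(K)$, $\eta>0$, an extension whose gradient satisfies (1.2) can be guaranteed exactly when $\mu$ is below an explicit threshold $\mu^*\in(2\eta/k^2,2/k)$. Moreover, $\mu^*\sim8/(k\log\kappa)$ as $\kappa=k/\eta\to\infty$.

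## 2 Preliminaries

For a function $f$ with gradient $\nabla f$, we write
$$\ell^f_x(w)=f(x)+\langle\nabla f(x),w-x\rangle,\qquad w\in H.$$

**Lemma 2.1** *The map $\nabla f-\eta I$ is $\frac1{k-\eta}$-inverse strongly monotone if and only if $\nabla f-\frac{k+\eta}2I$ is $\frac{k-\eta}2$-Lipschitz. If $f\in\mathcal F_{\eta,k}(C)$, then*
$$\frac\eta2\|w-x\|^2\le f(w)-\ell^f_x(w)\le\frac k2\|w-x\|^2,\qquad\forall x,w\in C.\tag{2.1}$$

*Proof* For $M>0$ and $d,z\in H$, the inequalities $\|d\|^2\le M\langle d,z\rangle$ and $\|d-\frac M2z\|\le\frac M2\|z\|$ are equivalent. This proves the first assertion, which in turn gives
$$\eta\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le k\|x-y\|^2.$$
Integration along $[x,w]$ yields (2.1). □

**Lemma 2.2** (Baillon and Haddad [12]; for this form, see [13, 14]) *Let $U\subseteq H$ be nonempty, open and convex, let $q:U\to\mathbb R$ be convex and Fréchet differentiable, and let $M>0$. The following are equivalent:*

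(i) *$\nabla q$ is $M$-Lipschitz on $U$;*

(ii) *$\frac M2\|\cdot\|^2-q$ is convex on $U$;*

(iii) *$\nabla q$ is $\frac1M$-inverse strongly monotone on $U$.*

**Remark 2.3** Let $C$ be convex with interior points, and let $0\le\eta<k$. Then $\mathcal F_{\eta,k}(C)$ consists of the differentiable functions whose gradient is $k$-Lipschitz and $\eta$-strongly monotone (monotone, if $\eta=0$). One inclusion follows from Lemma 2.1. For the other, apply (ii)⇒(iii) to $f-\frac\eta2\|\cdot\|^2$ on the interior of $C$ with $M=k-\eta$, and use the continuity of $\nabla f$.

**Lemma 2.4** (see [7–9]) *Let $E\subseteq H$ be nonempty and $M>0$. Suppose that $q:E\to\mathbb R$ and $G:E\to H$ satisfy*
$$q(x)\ge q(y)+\langle G(y),x-y\rangle+\frac1{2M}\|G(x)-G(y)\|^2,\qquad\forall x,y\in E.$$
*Then there is a convex differentiable $\tilde q:H\to\mathbb R$ with $M$-Lipschitz gradient such that $\tilde q=q$ and $\nabla\tilde q=G$ on $E$.*

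**Lemma 2.5** (see [15, Appendice]) *A Lipschitz map from a compact interval into $H$ is differentiable almost everywhere, and its increments are the integrals of its derivative.*

For $a,t\in\mathbb R$, put
$$S(t)=\int_0^t\sqrt{1+r^2}\,dr=\tfrac12\bigl(t\sqrt{1+t^2}+\operatorname{arsinh}t\bigr),\qquad\psi_a(t)=2S(t)-a(1+t^2).$$
Recall that $\operatorname{arcoth}a=\frac12\log\frac{a+1}{a-1}$ for $a>1$.

**Lemma 2.6** *If $a\le1$, then $\psi_a(t)\to+\infty$ as $t\to+\infty$. If $a>1$, then $\max_{\mathbb R}\psi_a=\operatorname{arcoth}a-a$, and the maximum is attained at $t_a=(a^2-1)^{-1/2}>0$.*

*Proof* For $a\le1$ and $t\ge0$, we have $\psi_a(t)\ge\operatorname{arsinh}t-1$. For $a>1$, the derivative $2\sqrt{1+t^2}-2at$ is positive for $t<t_a$ and negative for $t>t_a$. Finally,
$$\psi_a(t_a)=\frac a{a^2-1}+\log\frac{a+1}{\sqrt{a^2-1}}-\frac{a^3}{a^2-1}=\operatorname{arcoth}a-a.\qquad\square$$

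## 3 Main result

**Remark 3.1** From now on, $\dim H\ge2$, the closed convex set $K\ne H$ has at least two points, and $\eta<k$ are real numbers. Given $\eta'<k'$, put
$$a=\frac{2k'-k-\eta}{k-\eta},\qquad b=\frac{k+\eta-2\eta'}{k-\eta}.$$
By Lemma 2.1, on any convex set the substitution
$$v=\frac2{k-\eta}\Bigl(f-\frac{k+\eta}4\|\cdot\|^2\Bigr)\tag{3.1}$$
maps $\mathcal F_{\eta,k}$ onto $\mathcal F_{-1,1}$ and $\mathcal F_{\eta',k'}$ onto $\mathcal F_{-b,a}$. It carries extensions to extensions. The class $\mathcal F_{-1,1}$ consists of the functions with nonexpansive gradient. Since
$$\frac{a+1}{a-1}=\frac{k'-\eta}{k'-k},\qquad\frac{b+1}{b-1}=\frac{k-\eta'}{\eta-\eta'},\qquad a+b=2\,\frac{k'-\eta'}{k-\eta},$$
condition (1.4) is equivalent to
$$a>1,\qquad b>1,\qquad\operatorname{arcoth}a+\operatorname{arcoth}b\le a+b.\tag{3.2}$$
We also write $\Pi=\{\xi\in\mathbb R^2:\xi_2\ge0\}$ and $\omega=(0,-1)$.

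Drori [11] obtained global inequalities by adding local ones along a segment. Our first lemma uses an integral form of this idea.

**Lemma 3.2** *Suppose that (3.2) holds and $v\in\mathcal F_{-1,1}(K)$. Then*
$$\ell^v_y(w)-\ell^v_x(w)\le\frac a2\|w-x\|^2+\frac b2\|w-y\|^2,\qquad\forall x,y\in K,\ w\in H.\tag{3.3}$$

*Proof* We may assume that $d=\|y-x\|>0$. Put $e=(y-x)/d$ and $z(r)=x+re$. The map $G(r)=\nabla v(z(r))$ is $1$-Lipschitz on $[0,d]$. Hence $r\mapsto\ell^v_{z(r)}(w)$ is Lipschitz, and for almost every $r$,
$$\frac d{dr}\ell^v_{z(r)}(w)=\langle G(r),e\rangle+\langle G'(r),w-z(r)\rangle-\langle G(r),e\rangle=\langle G'(r),w-z(r)\rangle.\tag{3.4}$$
Therefore
$$\ell^v_y(w)-\ell^v_x(w)\le\int_0^d\|w-z(r)\|\,dr.\tag{3.5}$$

By continuity, it suffices to prove (3.3) when $w$ is at a distance $h>0$ from the line through $x$ and $y$. Let $c$ be the projection of $w$ onto this line, and write $x=c-hse$, $y=c+hte$ with $s,t\in\mathbb R$. Then
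$$\|w-x\|^2=h^2(1+s^2),\qquad\|w-y\|^2=h^2(1+t^2),$$
and the integral in (3.5) equals $h^2(S(s)+S(t))$. So the left side of (3.3) minus its right side is at most $\frac{h^2}2(\psi_a(s)+\psi_b(t))$. This is nonpositive by Lemma 2.6 and (3.2). □

Next we construct a function on a half-plane which gives equality in (3.5) along the boundary line.

**Lemma 3.3** *There is a real analytic function $\phi$ on a neighborhood of $\Pi$ such that $\phi(0)=0$, $\nabla\phi(0)=0$, $\|\nabla^2\phi\|\le1$ on $\Pi$, and*
$$\ell^\phi_{(-t,0)}(\omega)-\ell^\phi_{(s,0)}(\omega)=S(s)+S(t),\qquad\forall s,t>0.\tag{3.6}$$

*Proof* For $\xi_2>-\frac12$, define
$$R=\sqrt{\xi_1^2+2\xi_2+1},\qquad p=\xi_1+R,\qquad u(\xi)=\xi_1p+\Bigl(\xi_2+\frac12\Bigr)\log p-\frac{p^2}4.\tag{3.7}$$
Here $p>0$ because $R>|\xi_1|$. Since $p^2-2\xi_1p=2\xi_2+1$, the partial derivative of the last expression in (3.7) with respect to $p$ vanishes. Also $\partial_1p=p/R$ and $\partial_2p=1/R$. Hence
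$$\nabla u=(p,\log p),\qquad\nabla^2u=\frac1R\begin{pmatrix}p&1\\1&1/p\end{pmatrix}.$$
The eigenvalues of this matrix are $0$ and $(p+1/p)/R$. On $\Pi$ we have $p(R-\xi_1)=2\xi_2+1\ge1$, so
$$p+\frac1p\le(R+\xi_1)+(R-\xi_1)=2R.$$
Thus both eigenvalues lie in $[0,2]$ on $\Pi$.

Put $\phi(\xi)=u(\xi)-\frac12|\xi|^2-\xi_1+\frac14$. Then $\|\nabla^2\phi\|\le1$ on $\Pi$. Since $p(0)=1$, we have $\phi(0)=0$ and $\nabla\phi(0)=0$. On the boundary line,
$$\frac d{dr}\nabla\phi(r,0)=\frac{(r,1)}{\sqrt{1+r^2}},\qquad\omega-(r,0)=-(r,1).$$
By (3.4), $\frac d{dr}\ell^\phi_{(r,0)}(\omega)=-\sqrt{1+r^2}$. Integrating over $[-t,s]$, we get (3.6). □

The boundary of $K$ may contain no segment, so we need copies of $\phi$ at arbitrarily small scales. We obtain them with a standard logarithmic cut-off.

**Lemma 3.4** *There exist $\Phi\in\mathcal F_{-1,1}(\Pi)$ and positive numbers $h_j\to0$, $\beta_j\to1$ such that*
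$$h_j^{-2}\Phi(h_j\xi)=\beta_j\phi(\xi)\qquad\text{for all }\xi\in\Pi\text{ with }e^{-j}<|\xi|<e^j.\tag{3.8}$$

*Proof* Choose a smooth $\theta:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put $C=\|\theta'\|_\infty+\|\theta''\|_\infty$. For $j\ge1$, let $\chi_j(\xi)=\theta(j^{-1}\log|\xi|)$, with $\chi_j(0)=0$. Then
$$|\nabla\chi_j(\xi)|\le\frac C{j|\xi|},\qquad\|\nabla^2\chi_j(\xi)\|\le\frac C{j|\xi|^2}.$$
By Lemma 3.3, $|\nabla\phi(\xi)|\le|\xi|$ and $|\phi(\xi)|\le\frac12|\xi|^2$ on $\Pi$. The product rule now gives $\|\nabla^2(\chi_j\phi)\|\le1+3C/j$ on $\Pi$.

Put $\beta_j=(1+3C/j)^{-1}$, $h_j=e^{-3j^2}$, and
$$\phi_j(\xi)=\beta_jh_j^2\,(\chi_j\phi)(\xi/h_j).$$
Each $\phi_j$ is smooth on $\Pi$, vanishes near $0$, and satisfies $\|\nabla^2\phi_j\|\le1$. Hence $|\nabla\phi_j(\xi)|\le|\xi|$ and $|\phi_j(\xi)|\le\frac12|\xi|^2$. The support of $\phi_j$ lies in the set
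$$-3j^2-2j\le\log|\xi|\le-3j^2+2j.$$
These sets are pairwise disjoint and shrink to $0$. So the partial sums of $\Phi=\sum_j\phi_j$ have nonexpansive gradients, and they converge uniformly on $\Pi$ together with their gradients. Therefore $\Phi\in\mathcal F_{-1,1}(\Pi)$. Finally, (3.8) holds because $\chi_j(\xi)=1$ for $e^{-j}<|\xi|<e^j$. □

**Lemma 3.5** *Under the conditions of Remark 3.1, there exist $x_0\in K$ and orthonormal vectors $e_1,e_2$ such that*
$$\langle x-x_0,e_2\rangle\ge0\quad\forall x\in K,\qquad\operatorname{dist}(x_0+he_1,K)=o(|h|)\quad\text{as }h\to0.\tag{3.9}$$

*Proof* If $K$ lies in a line, let $x_0$ be the midpoint of two distinct points of $K$, let $e_1$ be the direction of the line, and let $e_2$ be any unit vector orthogonal to $e_1$.

Suppose that $K$ lies in no line. Take $z\notin K$ and put $c=P_Kz$. The open half-space $V=\{x:\langle x-c,z-c\rangle>0\}$ contains $z$ and does not meet $K$.

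We claim that $P_K$ is not constant on $V$. Otherwise $P_K(z+d)=c$ for every $d\perp z-c$, and so $\langle z-c+d,y-c\rangle\le0$ for all such $d$ and all $y\in K$. Replacing $d$ by its real multiples, we get $\langle d,y-c\rangle=0$. Then $K\subseteq c+\mathbb R(z-c)$, a contradiction.

Choose $z'\in V$ with $P_Kz'\ne c$, and put $z_r=(1-r)z+rz'$. The curve $\zeta(r)=P_Kz_r$ is Lipschitz and nonconstant on $[0,1]$. By Lemma 2.5, it has a nonzero derivative at some $r_0\in(0,1)$. Since $z_{r_0}\notin K$, we may define
$$x_0=\zeta(r_0),\qquad e_1=\frac{\zeta'(r_0)}{\|\zeta'(r_0)\|},\qquad e_2=\frac{x_0-z_{r_0}}{\|x_0-z_{r_0}\|}.$$
The first part of (3.9) is the variational characterization of $P_Kz_{r_0}$. The second part holds because $\zeta$ takes its values in $K$ and is differentiable at $r_0$. Finally, $\langle\zeta(r)-x_0,e_2\rangle$ has a minimum at $r_0$, so $e_1\perp e_2$. □

**Theorem 3.6** *Let $H$ be a real Hilbert space with $\dim H\ge2$, let $K\ne H$ be a closed convex subset with at least two points, and let $\eta<k$.*

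(i) *If $(\eta',k')$ satisfies (1.4), then every $f\in\mathcal F_{\eta,k}(K)$ has an extension in $\mathcal F_{\eta',k'}(H)$.*

(ii) *There exist $f_*\in\mathcal F_{\eta,k}(K)$ and $x_0\in K$ with the following property. Let $\eta'<k'$, and let $U$ be $H$ or an open ball centered at $x_0$. If some member of $\mathcal F_{\eta',k'}(U)$ has the same values and gradient as $f_*$ on $K\cap U$, then $(\eta',k')$ satisfies (1.4).*

*Proof* We work in the normalization (3.1).

(i) Let $v\in\mathcal F_{-1,1}(K)$, and put $q=v+\frac b2\|\cdot\|^2$ and $M=a+b$. Since
$$\ell^q_x(w)=\ell^v_x(w)+\frac b2\bigl(\|w\|^2-\|w-x\|^2\bigr),$$
Lemma 3.2 gives
$$\ell^q_y(w)\le\ell^q_x(w)+\frac M2\|w-x\|^2,\qquad\forall x,y\in K,\ w\in H.$$
Taking $w=x+\frac1M(\nabla q(y)-\nabla q(x))$, we obtain
$$q(x)\ge q(y)+\langle\nabla q(y),x-y\rangle+\frac1{2M}\|\nabla q(x)-\nabla q(y)\|^2.$$
By Lemmas 2.4 and 2.2, $q$ has an extension $\tilde q\in\mathcal F_{0,M}(H)$. Then $\tilde q-\frac b2\|\cdot\|^2$ belongs to $\mathcal F_{-b,a}(H)$ and extends $v$.

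(ii) Take $\Phi$ and $h_j$ from Lemma 3.4, and $x_0,e_1,e_2$ from Lemma 3.5. The nonexpansive affine map
$$\pi(x)=\bigl(\langle x-x_0,e_1\rangle,\langle x-x_0,e_2\rangle\bigr)$$
sends $K$ into $\Pi$. Put
$$v=\Phi\circ\pi,\qquad\nabla v=(\partial_1\Phi\circ\pi)\,e_1+(\partial_2\Phi\circ\pi)\,e_2.$$
Then $v\in\mathcal F_{-1,1}(K)$. Let $f_*$ correspond to $v$ under (3.1). It does not depend on $(\eta',k')$.

Suppose that $\tilde v\in\mathcal F_{-b,a}(U)$ has the same values and gradient as $v$ on $K\cap U$. Fix $s,t>0$, and put
$$x_j=P_K(x_0+h_jse_1),\qquad y_j=P_K(x_0-h_jte_1),\qquad w_j=x_0-h_je_2.$$
For large $j$, these points lie in $U$. Applying (2.1) to $\tilde v$ at $y_j$ and at $x_j$, we get
$$\ell^v_{y_j}(w_j)-\frac b2\|w_j-y_j\|^2\le\tilde v(w_j)\le\ell^v_{x_j}(w_j)+\frac a2\|w_j-x_j\|^2.\tag{3.10}$$

By (3.9), $(x_j-x_0)/h_j\to se_1$. Hence $h_j^{-2}\|w_j-x_j\|^2\to1+s^2$, and the points $\xi^j=\pi(x_j)/h_j\in\Pi$ tend to $(s,0)$. Since $\pi(w_j)=h_j\omega$, it follows from (3.8) that, for large $j$,
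$$h_j^{-2}\ell^v_{x_j}(w_j)=\beta_j\,\ell^\phi_{\xi^j}(\omega)\longrightarrow\ell^\phi_{(s,0)}(\omega).$$
In the same way, $h_j^{-2}\|w_j-y_j\|^2\to1+t^2$ and $h_j^{-2}\ell^v_{y_j}(w_j)\to\ell^\phi_{(-t,0)}(\omega)$.

Divide (3.10) by $h_j^2$, let $j\to\infty$, and use (3.6). This gives
$$\psi_a(s)+\psi_b(t)\le0,\qquad\forall s,t>0.$$
By Lemma 2.6, we must have $a>1$ and $b>1$. The choice $s=t_a$, $t=t_b$ then yields (3.2). □

We now apply the theorem to the estimate (1.2) and to the hypotheses of [1]. In the corollaries, $H$ and $K$ are as in Theorem 3.6.

**Corollary 3.7** *Let $0<\eta<k$ and $\kappa=k/\eta$. Let $k^*$ be the unique root in $(k,\infty)$ of*
$$\log\frac{k(k^*-\eta)}{\eta(k^*-k)}=\frac{4k^*}{k-\eta},$$
*and put $\mu^*=2/k^*$. For $\mu>0$, the following are equivalent:*

(a) *every $g\in\mathcal F_{\eta,k}(K)$ has an extension $\tilde g$ to $H$ such that $A=\nabla\tilde g$ satisfies (1.2) for some $\tau\in(0,1)$;*

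(b) *$\mu<\mu^*$.*

*Moreover, $2\eta/k^2<\mu^*<2/k$, and $\mu^*k\log\kappa\to8$ as $\kappa\to\infty$.*

*Proof* For $\eta'<\eta$ and $k'>k$, put
$$D(\eta',k')=4\,\frac{k'-\eta'}{k-\eta}-\log\frac{k'-\eta}{k'-k}-\log\frac{k-\eta'}{\eta-\eta'},$$
so that admissibility means $D\ge0$. The function $D$ is continuous and strictly decreasing in $\eta'$. As a function of $k'$, it increases strictly from $-\infty$ to $+\infty$. In particular, $k^*$ is well defined as the zero of $D(0,\cdot)$.

Estimate (1.2) holds if and only if $I-\mu A$ is $(1-\tau)$-Lipschitz. To see this, let $\alpha\to1$ in one direction, and write $I-\alpha\mu A=(1-\alpha)I+\alpha(I-\mu A)$ in the other. By Lemma 2.1, (1.2) therefore means that $\tilde g\in\mathcal F_{\tau/\mu,(2-\tau)/\mu}(H)$.

By Theorem 3.6, (a) holds if and only if $(\tau/\mu,(2-\tau)/\mu)$ is admissible for some $\tau\in(0,1)$. By continuity and strict monotonicity, this happens if and only if $2/\mu>k$ and $D(0,2/\mu)>0$, which is (b).

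The bounds on $\mu^*$ follow from $k^*>k$ and
$$D(0,k^2/\eta)=\frac{4\kappa^2}{\kappa-1}-\log(\kappa+1)>0.$$

For the limit, we scale so that $k=1$ and $\eta=1/\kappa$. For $\sigma\in(0,1]$, let $\eta'=(1-\sigma)\eta$, and let $k_\sigma$ be the zero of $D(\eta',\cdot)$. Then
$$\frac{4(k_\sigma-\eta')}{1-\eta}=\log\kappa+\log\frac1\sigma+\log(1-\eta')+\log\frac{k_\sigma-\eta}{k_\sigma-1}.$$
The last term is positive, so $k_\sigma\to\infty$ as $\kappa\to\infty$, uniformly in $\sigma$. Hence the last two terms tend to $0$ uniformly, and
$$\frac{4k_\sigma}{1-\eta}=\log\kappa+\log\frac1\sigma+o(1)\qquad\text{uniformly in }\sigma\in(0,1].\tag{3.11}$$
The case $\sigma=1$ gives the stated limit. □

**Corollary 3.8** *Let $0<\eta<k$ and $\kappa=k/\eta$. Define*
$$\kappa^*=\sup_{g\in\mathcal F_{\eta,k}(K)}\inf\Bigl\{\frac{k'}{\eta'}:0<\eta'<k',\ g\text{ has an extension in }\mathcal F_{\eta',k'}(H)\Bigr\}.$$
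*Then $\kappa^*$ depends only on $\kappa$, and as $\kappa\to\infty$,*
$$\kappa^*=\frac\kappa4\bigl(\log\kappa+\log\log\kappa+1+o(1)\bigr).$$

*Proof* By Theorem 3.6, $\kappa^*$ is the infimum of $k'/\eta'$ over the admissible pairs with $\eta'>0$. Condition (1.4) is invariant under scaling, so we may take $k=1$. By (3.11),
$$\kappa^*=\frac{\kappa-1}4\inf_{0<\sigma<1}\frac{\log\kappa+o(1)+\log(1/\sigma)}{1-\sigma}.$$
For $\Lambda>0$ and $\sigma\in(0,1)$, we have
$$\frac{\Lambda+\log(1/\sigma)}{1-\sigma}\ge\Lambda+\sigma\Lambda+\log\frac1\sigma\ge\Lambda+\log\Lambda+1.$$
For $\sigma=1/\Lambda$, the two outer expressions differ by $o(1)$ as $\Lambda\to\infty$. The result follows with $\Lambda=\log\kappa+o(1)$. □

**Corollary 3.9** *For every $L>0$, there is a convex function on $K$ with $\frac1L$-inverse strongly monotone gradient which has no convex extension with locally Lipschitz gradient to any open convex set containing $K$.*

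*Proof* Take $f_*$ and $x_0$ from Theorem 3.6 with $(\eta,k)=(0,L)$. By Lemma 2.2, such an extension would belong to $\mathcal F_{0,k'}(U)$ for some $k'>0$ and some ball $U$ centered at $x_0$. But (1.4) requires $\eta'<0$. □

**Corollary 3.10** *Let $L>0$, and let $c_0=1.19967\ldots$ be the positive root of $c\tanh c=1$. Every function on $K$ with $L$-Lipschitz gradient has an extension to $H$ with $c_0L$-Lipschitz gradient. The constant $c_0$ is the best possible for each such $K$.*

*Proof* By Lemma 2.1, the functions with $L$-Lipschitz gradient form the class $\mathcal F_{-L,L}$. For $(\eta',k')=(-cL,cL)$, we have $a=b=c$. Then (3.2) reads $c>1$ and $\operatorname{arcoth}c\le c$, that is, $c\ge c_0$. □

**Remark 3.11** The model example is the function $u$ in (3.7). On $K=\Pi$ no rescaling is needed, since (3.6) can be inserted directly into (2.1). Thus $u$ is a real analytic convex function with $2$-Lipschitz gradient on a closed half-plane, and no convex extension of $u$ to $\mathbb R^2$ has a Lipschitz gradient. This strengthens Theorem YD.

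**Remark 3.12** The restrictions in Remark 3.1 cannot be removed. If $K=H$, there is nothing to extend. If $K$ is a point or $\dim H=1$, one continues $f$ by quadratic functions of curvature $\eta$, without loss.

**Remark 3.13** Corollary 3.9 shows that the hypothesis on $f$ in [1] covers functions which are not restrictions of smooth convex functions on $H$. Corollary 3.7 shows that, for gradients, the range $\mu<2\eta/k^2$ of the estimate (1.2) can be enlarged to $\mu<\mu^*$ and no further. These lower bounds concern extensions which remain gradients, and they do not assert that the iterates (1.1) diverge.

## References

1. Osilike, MO, Ofoedu, EU, Attah, FU: The hybrid steepest descent method for solutions of equilibrium problems and other problems in fixed point theory. Fixed Point Theory Appl. **2014**, Article ID 156 (2014)
2. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
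3. Valentine, FA: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83–93 (1945)
4. Wells, JC: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differ. Geom. **8**, 135–152 (1973)
5. Le Gruyer, E: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. **19**, 1101–1118 (2009)
6. Taylor, AB, Hendrickx, JM, Glineur, F: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
7. Azagra, D, Mudarra, C: An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. **446**, 1167–1182 (2017)
8. Azagra, D, Le Gruyer, E, Mudarra, C: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018)
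9. Daniilidis, A, Haddou, M, Le Gruyer, E, Ley, O: Explicit formulas for $C^{1,1}$ Glaeser–Whitney extensions of 1-Taylor fields in Hilbert spaces. Proc. Am. Math. Soc. **146**, 4487–4495 (2018)
10. Le Gruyer, E, Phan, TV: Sup–Inf explicit formulas for minimal Lipschitz extensions for 1-fields on $\mathbb R^n$. J. Math. Anal. Appl. **424**, 1161–1185 (2015)
11. Drori, Y: On the properties of convex functions over open sets. arXiv:1812.02419 (2018)
12. Baillon, JB, Haddad, G: Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. Isr. J. Math. **26**, 137–150 (1977)
13. Pérez-Aros, P, Vilches, E: An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. Appl. Math. Optim. **83**, 2241–2252 (2021)
14. Wachsmuth, D, Wachsmuth, G: A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces. J. Convex Anal. **30**, 1319–1328 (2023)
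15. Brezis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
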